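\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\DP}{{\rm DP}}
\newcommand{\Beta}{{\rm Beta}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}

\begin{document}
\title{Prior Weight Monotonicity under Arbitrary Feedback and a Characterization of the Dirichlet Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individuals are drawn one at a time from an unknown distribution $P$. A decision maker acts on each individual, collects a payoff, and sees a response that may be noisy, censored, delayed or dependent on the action. We study how the maximum expected payoff depends on the prior for $P$. The main results are (i) for a Dirichlet process prior with a fixed mean, the maximum expected payoff decreases in the prior weight, whatever the payoffs and the feedback; (ii) one prior is at least as valuable as another in all such problems if and only if the second arises from the first by an independent contamination with a martingale property; (iii) among priors with full support on three or more outcomes, the Dirichlet is the only one for which additional counts that leave the mean unchanged never raise the maximum expected payoff. The first result carries theorems of Gittins and Wang (1992) and Yu (2011a) over to nonconjugate models such as Dirichlet process mixtures, censored data and dependent arms. The third shows that the principle behind those theorems, that a better known arm is worth less, characterizes the Dirichlet prior.

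{\bf Keywords:} comparison of experiments; Dirichlet bandits; Dirichlet process mixtures; Gittins index; partial feedback; sequential decision.

{\bf MSC 2020:} Primary 62L05, 62C10; Secondary 62B15, 62E10, 60E15.
\end{abstract}

\section{Introduction}
A guiding principle for Bayesian bandit problems (Berry and Fristedt 1985) is that, of two arms with the same immediate payoff, the better known one is worth less. Gittins and Wang (1992) prove this for Bernoulli and some other parametric arms under geometric discounting. Yu (2011a) proves it for any discount sequence when the distribution of an arm has a Dirichlet process prior $\DP(MF)$ (Ferguson 1973). That is, for a fixed prior mean $F$ the value of the bandit decreases in the prior weight $M$, which confirms a conjecture of Clayton and Berry (1985). Yu (2011b) treats one-parameter exponential families. For those families Bayraktar and Wang (2026) establish the underlying convex order comparisons under general priors.

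These results rely on a one-dimensional parameter or, in the Dirichlet case, on a backward induction in which every posterior is again a Dirichlet process. In most applications of the Dirichlet process, however, the draws are not seen exactly. They are latent variables in a mixture (Lo 1984; see Urteaga and Wiggins 2018 for bandits), or they are censored (Susarla and Van Ryzin 1976), or only some coordinates are revealed. The posterior is then a complicated mixture (Antoniak 1974) and the induction is unavailable. It is natural to ask whether the principle survives, and whether it is a general fact about Bayesian learning or a special feature of certain priors. This paper answers both questions.

We work with the following class of {\it problems}. All spaces are standard Borel and all functions are measurable. A distribution $P$ on a space $\mathcal{X}$ has prior $\Pi$, and given $P$ the individuals $X_1, X_2,\ldots$ are independent draws from $P$. Independent of these and of each other are uniform noise variables $\epsilon_1,\epsilon_2,\ldots$ and a random element $\xi$ with a fixed law, which represents any other arms. There are $n\leq\infty$ stages. At stage $t$ the decision maker chooses an action $d_t$ from a given set $D_t$ and earns
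$$r_t(d_1,\ldots,d_t, X_t, \xi),$$
which need not be observed. The information available for this choice consists of a function $z_t(d_1,\ldots,d_{t-1},\xi)$ and, for each $s$ in a given set $S_t\subset\{1,\ldots,t-1\}$, the action $d_s$ and a response
\begin{equation}
\label{response}
Y_{s,t}=y_{s,t}(d_s, X_s,\epsilon_s).
\end{equation}
The functions $r_t, z_t$ and $y_{s,t}$ are known but otherwise arbitrary. A {\it strategy} specifies each $d_t$ as a function of the available information and of an independent randomization $U$, common to all stages. The {\it value} $W(\Pi)$ is the supremum of $E\sum_t r_t$ over all strategies. We assume $|r_t|\leq\rho_t(X_t,\xi)$ with $\sum_t E\rho_t(X_t,\xi)<\infty$ under the priors being compared. A discount sequence can be absorbed into $r_t$, and a noisy payoff can be replaced by its conditional mean.

The Dirichlet bandit is the case where $S_t=\{1,\ldots,t-1\}$, action 1 reveals and pays $X_t$, and action 2 reveals and pays the $t$th coordinate of $\xi$. Passing $X_t$ through a known kernel gives a mixture model for the arm. The response $\min\{X_s, t-s\}$ describes a trial in which survival times are still accruing. The response $1\{X_s\geq d_s\}$ describes pricing, and $\min\{X_s,d_s\}$ a newsvendor who sees sales but not demand. Taking $X_s$ to be a vector of which only coordinate $d_s$ is revealed gives dependent arms. Smaller sets $S_t$ express delays, batches or limited memory.

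We obtain three results. Theorem~\ref{thm1} shows that under $\DP(MF)$ the value of every such problem decreases in $M$. The proof uses no dynamic programming. Instead, a decision maker with the smaller weight imitates one with the larger weight by replacing a beta-distributed fraction of the responses with artificial ones. Theorem~\ref{thm2} shows that, for arbitrary priors, this device is the only way in which one prior can be at least as valuable as another in all problems. Theorem~\ref{thm3} shows that, with three or more outcomes, the principle fails for every non-Dirichlet prior with full support, already in a bandit with two stages and binary responses.

Theorem~\ref{thm2} is an analogue for priors of the theorem of Blackwell (1953) on experiments. The separation argument in the first step of its proof is Blackwell's, in the form used for teams by Lehrer, Rosenberg and Shmaya (2010). The coupling behind Theorem~\ref{thm1} also gives a short proof of the convex ordering of Dirichlet means due to Letac and Piccioni (2018). The proof of Theorem~\ref{thm3} ends with a classical argument on linear predictive rules (Zabell 1982; Lo 1991); its main task is to derive linearity from a comparison of values. Our results concern values and indices, and do not settle the conjecture of Berry (1972) on the optimal first pull in a finite-horizon two-armed bandit.

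Throughout, $P(f)$ denotes $\int f\,{\rm d}P$, and $\delta_x$ is the point mass at $x$. The mean of a prior is the distribution $F=EP$. We abbreviate $W(\DP(MF))$ as $W(MF)$.

\section{Prior weight monotonicity}
Let $W_\infty$ be the value when $P$ is known to equal $F$, so that $W(MF)-W_\infty$ is the gain from learning. Theorem~\ref{thm1} says that this gain decreases in $M$. For a finite horizon it decreases at least by a factor that depends only on $n$ and the two weights.

\begin{theorem}
\label{thm1}
Let $F$ be a probability distribution on $\mathcal{X}$ and let $0<M<\tilde{M}$. In every problem,
\begin{equation}
\label{mono}
W(MF)\geq W(\tilde{M}F)\geq W_\infty.
\end{equation}
If $2\leq n<\infty$, then
\begin{equation}
\label{rate}
W(\tilde{M}F)-W_\infty\leq (1-\eta)\left[W(MF)-W_\infty\right],\qquad \eta=\prod_{j=0}^{n-2}\frac{\tilde{M}-M+j}{\tilde{M}+1+j}>0.
\end{equation}
\end{theorem}

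Theorem 2 of Yu (2011a) is the first inequality in (\ref{mono}) for directly observed independent arms. For $n=2$ the factor $1-\eta=(M+1)/(\tilde{M}+1)$ is best possible; see (\ref{valueA}) below.

There is a corresponding result for indices. Suppose the $t$th pull of an arm has response $y(X_t,\epsilon_t)$ and mean payoff $r(X_t)$, where $F(|r|)<\infty$, and write $\mu=F(r)$. For a summable discount sequence $a_t\geq 0$ with $a_1>0$, define
$$\Lambda(MF)=\sup_{\tau}\frac{E\sum_{t\leq\tau}a_t r(X_t)}{E\sum_{t\leq\tau}a_t},$$
where $\tau\in\{1,2,\ldots,\infty\}$ ranges over stopping times of the responses. This is the break-even value under uniform discounting and the Gittins index under geometric discounting.

\begin{corollary}
\label{coro1}
If $0<M<\tilde{M}$ then $\Lambda(MF)\geq\Lambda(\tilde{M}F)\geq\mu$. The first inequality is strict unless $\Lambda(MF)=\mu$.
\end{corollary}

For example, consider independent Dirichlet process mixture arms with a common kernel and a common $F$, under geometric discounting. By Corollary~\ref{coro1} and the index theorem (Gittins 1979), an arm with the smallest prior weight is optimal initially.

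The proofs rest on the following notion. We call $\tilde{\Pi}$ a {\it dilution} of $\Pi$ if there exist $P\sim\Pi$, a random $w\in[0,1]$ and a random distribution $Q$, with the pair $(w,Q)$ independent of $P$, such that
\begin{equation}
\label{dilution}
\tilde{P}\equiv wP+(1-w)Q\sim\tilde{\Pi}\qquad{\rm and}\qquad E[P\,|\,\tilde{P}]=\tilde{P}.
\end{equation}
The second condition means that $E[P(f)|\tilde{P}]=\tilde{P}(f)$ for all bounded $f$. In words, to someone who knows only $\tilde{P}$, a draw from $P$ is a draw from $\tilde{P}$.

Lemma~\ref{lem1} shows that any strategy for a diluted prior can be imitated.

\begin{lemma}
\label{lem1}
Let $\tilde{\Pi}$ be a dilution of $\Pi$. In any problem, for each strategy $\tilde{\sigma}$ there is a strategy $\sigma$ such that, for every $t$, the law of $(d_1,\ldots,d_t,X_t,\xi)$ under $(\Pi,\sigma)$ equals its law under $(\tilde{\Pi},\tilde{\sigma})$. In particular $W(\Pi)\geq W(\tilde{\Pi})$.
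\end{lemma}
\begin{proof}
Before the first stage, draw $(w,Q)$ and the randomization $U$ of $\tilde{\sigma}$. Given these, draw independent variables $B_s\sim{\rm Bernoulli}(w)$, $X_s^\circ\sim Q$ and uniform $\epsilon_s^\circ$, $s\geq 1$. Because $(w,Q)$ is independent of $P$, the collection
$$U'=\left(U,\ (B_s,X_s^\circ,\epsilon_s^\circ)_{s\geq 1}\right)$$
is a legitimate randomization. The strategy $\sigma$ keeps the response $Y_{s,t}$ if $B_s=1$, replaces it by $y_{s,t}(d_s,X_s^\circ,\epsilon_s^\circ)$ if $B_s=0$, and then acts as $\tilde{\sigma}$ would. This uses only information available at stage $t$.

Let $(\tilde{X}_s,\tilde{\epsilon}_s)$ equal $(X_s,\epsilon_s)$ if $B_s=1$ and $(X_s^\circ,\epsilon_s^\circ)$ otherwise. Given $(P,w,Q)$, the variables $\tilde{X}_s,\tilde{\epsilon}_s,\ s\geq 1,$ are independent, with $\tilde{X}_s\sim\tilde{P}$ and $\tilde{\epsilon}_s$ uniform. Together with $\xi$ they therefore form a copy of the problem with prior $\tilde{\Pi}$, and the actions of $\sigma$ are those that $\tilde{\sigma}$ takes in this copy. In particular $d_1,\ldots,d_t$ are functions of
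$$H_t=\left(\xi,\ U,\ (\tilde{X}_s,\tilde{\epsilon}_s)_{s<t}\right).$$
It remains to show that $(H_t,X_t)$ and $(H_t,\tilde{X}_t)$ have the same law. Given $(P,w,Q)$, the variable $H_t$ is independent of $(X_t,\tilde{X}_t)$, and its law depends only on $\tilde{P}$. For bounded $\phi$ we may thus write $E[\phi(H_t)|P,w,Q]=\bar{\phi}(\tilde{P})$. Then, for bounded $f$,
$$E[\phi(H_t)f(X_t)]=E[\bar{\phi}(\tilde{P})P(f)]=E[\bar{\phi}(\tilde{P})\tilde{P}(f)]=E[\phi(H_t)f(\tilde{X}_t)],$$
where the middle equality holds by (\ref{dilution}).
\end{proof}

The key step is that raising the weight of a Dirichlet process is a dilution.

\begin{lemma}
\label{lem2}
Let $0<M<\tilde{M}$, and let
$$P\sim\DP(MF),\qquad Q\sim\DP((\tilde{M}-M)F),\qquad w\sim\Beta(M+1,\tilde{M}-M)$$
be independent. Then $\tilde{P}=wP+(1-w)Q$ satisfies $\tilde{P}\sim\DP(\tilde{M}F)$ and $E[P|\tilde{P}]=\tilde{P}$.
\end{lemma}
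\begin{proof}
We use two standard facts. First, if $G\sim\DP(MF)$ and $X$ is a draw from $G$, then $X\sim F$, and given $X=x$ we have $G\sim\DP(MF+\delta_x)$ (Ferguson 1973). Second, if $G_i\sim\DP(\alpha_i),\ i=1,2,$ and $v\sim\Beta(\alpha_1(\mathcal{X}),\alpha_2(\mathcal{X}))$ are independent, then $vG_1+(1-v)G_2\sim\DP(\alpha_1+\alpha_2)$. The latter is seen by writing Dirichlet vectors as normalized independent gamma variables.

Given $(P,w,Q)$, let $X$ be a draw from $P$. Then $X\sim F$. Conditionally on $X=x$, the variables $P,w,Q$ remain independent, the laws of $w$ and $Q$ are unchanged, and $P\sim\DP(MF+\delta_x)$. This last parameter has total mass $M+1$, so the second fact gives
$$\tilde{P}\,|\,X=x\ \sim\ \DP(\tilde{M}F+\delta_x).$$
By the first fact, $(\tilde{P},X)$ has the joint law of a $\DP(\tilde{M}F)$ distribution and a draw from it. Hence $\tilde{P}\sim\DP(\tilde{M}F)$ and $E[P(f)|\tilde{P}]=E[f(X)|\tilde{P}]=\tilde{P}(f)$.
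\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemmas \ref{lem1} and \ref{lem2} give the first inequality in (\ref{mono}). The second follows from Lemma~\ref{lem1} with $w=0$ and $Q=F$.

To prove (\ref{rate}), take any $\tilde{\sigma}$ and condition the imitating strategy $\sigma$ on $U'$. The conditional expected payoff is at most $W(MF)$. If $B_1=\cdots=B_{n-1}=0$, then the actions depend only on $U'$ and $\xi$, which are independent of $X_t\sim F$, and the conditional expected payoff is at most $W_\infty$. This event has probability $E(1-w)^{n-1}=\eta$. Thus $W(\tilde{M}F)\leq(1-\eta)W(MF)+\eta W_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro1}]
Taking $\tau=1$ gives $\Lambda(\tilde{M}F)\geq\mu$. Put $\lambda=\Lambda(MF)$, and let $G(\tau)$ and $\tilde{G}(\tau)$ denote $E\sum_{t\leq\tau}a_t(r(X_t)-\lambda)$ under weights $M$ and $\tilde{M}$ respectively. Then $G(\tau)\leq 0$ for all $\tau$. The construction in Lemma~\ref{lem1} turns a stopping time $\tilde{\tau}$ into a family of stopping times $\tau_{U'}$ with
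$$\tilde{G}(\tilde{\tau})=E\,G(\tau_{U'})\leq 0.$$
Hence $\Lambda(\tilde{M}F)\leq\lambda$.

Suppose $\Lambda(\tilde{M}F)=\lambda>\mu$, so that $\sup\tilde{G}=0$. The partial sums of $a_t(r(X_t)-\lambda)$ converge and are dominated by an integrable variable, so the supremum is attained by some $\tilde{\tau}\leq\infty$ (Chow, Robbins and Siegmund 1971, Chapter 4). Consequently $G(\tau_{U'})=0$ almost surely. Every constant stopping time has $G=\tilde{G}<0$, because $\mu<\lambda$ and $a_1>0$. In particular $\Pr(\tilde{\tau}\leq k)>0$ for some finite $k$.

The law of $k$ draws from a Dirichlet process with mean $F$ is a mixture over partitions of $\{1,\ldots,k\}$, with positive weights, in which the blocks receive independent values from $F$ (Antoniak 1974). Its null sets therefore do not depend on the prior weight. So, with positive probability, $B_1=\cdots=B_k=0$ and the artificial responses cause $\tilde{\tau}$ to stop by stage $k$. For such $U'$ the stopping time $\tau_{U'}$ is constant and $G(\tau_{U'})<0$, a contradiction.
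\end{proof}

{\bf Remark 1.} Lemma~\ref{lem2} and Jensen's inequality show that, for $F$ on $\mathbf{R}^d$ with a finite mean, the law of $\int x\,P({\rm d}x)$ decreases in the convex order as $M$ increases. This is the main theorem of Letac and Piccioni (2018). In the preprint version they note that they know of no explicit martingale coupling, even for symmetric beta laws. Lemma~\ref{lem2} supplies one for every $F$.

{\bf Remark 2.} Our formulation requires that each response concern a single individual and that each payoff concern a new one. Neither requirement can be dropped. Let $F$ be ${\rm Bernoulli}(\mu)$ with $0<\mu<1$. Suppose one learns only whether $X_1=X_2$, and then chooses between the payoffs $X_3-\mu$ and $0$. The value is
$$\left|E[(X_3-\mu)1\{X_1\neq X_2\}]\right|=\frac{2\mu(1-\mu)|1-2\mu|M}{(M+1)(M+2)},$$
which for $\mu\neq 1/2$ increases on $0<M<\sqrt{2}$. Suppose instead that one sees $X_1$ and may either keep it or exchange it for $X_2$. The value is $\mu+\mu(1-\mu)M/(M+1)$, which increases for all $M$.

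\section{Prior ordering}
Theorem~\ref{thm2} gives the converse of Lemma~\ref{lem1}, and so identifies all pairs of priors whose values are ordered regardless of payoffs and feedback. Nothing is assumed about the two priors.

\begin{theorem}
\label{thm2}
Let $\Pi$ and $\tilde{\Pi}$ be priors for a distribution on $\mathcal{X}$. Then $W(\Pi)\geq W(\tilde{\Pi})$ in every problem if and only if $\tilde{\Pi}$ is a dilution of $\Pi$. For the ``only if'' part it suffices to consider problems with finitely many stages, bounded payoffs, and at most two actions and two responses per stage.
\end{theorem}

We first use separation to show that binary responses under $\tilde{\Pi}$ can be imitated one at a time. A passage to the limit then expresses each $\tilde{P}(f)$ as a random affine function of $P(f)$. Finally we show that these functions have a common nonnegative slope.

\begin{proof}
In view of Lemma~\ref{lem1} we only need to prove necessity. By the Borel isomorphism theorem we may take $\mathcal{X}$ to be a compact metric space. Let $\mathcal{C}$ be the set of continuous functions from $\mathcal{X}$ to $[0,1]$, with the uniform metric. Choose a countable dense set $\mathcal{F}=\{f_1,f_2,\ldots\}\subset\mathcal{C}$ that contains $0$, has $f_1=1$, and is closed under $(f,g)\mapsto(f+g)/2$.

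(i) {\it Separation.} Fix $k\geq 1$ and consider the following problem with $2k^2+1$ stages. The first $k^2$ stages are indexed by pairs $1\leq j,l\leq k$ and offer no choice of action. At stage $(j,l)$ an individual $x$ gives a binary response $Y_{jl}$ with success probability $f_j(x)$. Each of the next $k^2$ stages has access to just one of these responses, $Y_{jl}$, and calls for a report $d_{jl}\in\{0,1\}$. The only payoff comes at the last stage and equals $\sum_{i\leq k}u_i(d)f_i(X)$. Here $d=(d_{jl})$, $X$ is the last individual, and the $u_i$ are arbitrary real functions.

A nonrandomized strategy is an array $\phi=(\phi_{jl})$ of maps from $\{0,1\}$ to itself, with reports $\phi(Y)=(\phi_{jl}(Y_{jl}))$. Its expected payoff under $\Pi$ is the inner product of $u=(u_i(d))_{i,d}$ with
$$v(\phi)=\left(E[1\{\phi(Y)=d\}P(f_i)]\right)_{i,d}.$$
Let $\tilde{v}$ be the corresponding vector under $\tilde{\Pi}$ for truthful reporting. By hypothesis $\langle u,\tilde{v}\rangle\leq\max_\phi\langle u,v(\phi)\rangle$ for all $u$, so $\tilde{v}$ lies in the convex hull of the finitely many $v(\phi)$. That is, there is a random $\phi$, independent of $(P,Y)$, such that
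\begin{equation}
\label{sep}
E[h(\phi(Y))P(f_i)]=E[h(\tilde{Y})\tilde{P}(f_i)]\quad\mbox{for all $h$ and all $i\leq k$},
\end{equation}
where $\tilde{P}\sim\tilde{\Pi}$ and $\tilde{Y}$ is the array of responses generated by $\tilde{P}$.

(ii) {\it Passage to the limit.} Define
$$b_j^{(k)}=\frac{1}{k}\sum_{l=1}^k\phi_{jl}(0),\qquad c_j^{(k)}=\frac{1}{k}\sum_{l=1}^k\phi_{jl}(1),\qquad j\leq k,$$
and set both to zero for $j>k$. Given $(P,\phi)$, the average $k^{-1}\sum_l\phi_{jl}(Y_{jl})$ has mean $b_j^{(k)}+(c_j^{(k)}-b_j^{(k)})P(f_j)$ and variance at most $1/(4k)$. Given $\tilde{P}$, the average $k^{-1}\sum_l\tilde{Y}_{jl}$ has mean $\tilde{P}(f_j)$ and obeys the same variance bound. By compactness, along a subsequence the laws of $(b_j^{(k)},c_j^{(k)})_{j\geq 1}$ converge weakly. Let $\omega=(b_f,c_f)_{f\in\mathcal{F}}$ have the limit law and be independent of $P$. Put
$$w_f=c_f-b_f\in[-1,1],\qquad T_f=b_f+w_fP(f).$$
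In (\ref{sep}), take $h$ to be a Lipschitz function $\psi$ of the first $J$ averages, and let $k\to\infty$ along the subsequence. We get
\begin{equation}
\label{limit}
E[\psi(T_{f_1},\ldots,T_{f_J})P(g)]=E[\psi(\tilde{P}(f_1),\ldots,\tilde{P}(f_J))\tilde{P}(g)],\quad g\in\mathcal{F}.
\end{equation}
With $g=1$ this says that $(T_f)_{f\in\mathcal{F}}$ and $(\tilde{P}(f))_{f\in\mathcal{F}}$ have the same law. The map $p\mapsto(p(f))_{f\in\mathcal{F}}$ is a homeomorphism from the compact space of distributions on $\mathcal{X}$ onto its image. Hence there is a random distribution $P^*=\Phi(\omega,P)$ with law $\tilde{\Pi}$ such that, almost surely,
\begin{equation}
\label{affine}
P^*(f)=b_f+w_fP(f),\quad f\in\mathcal{F}.
\end{equation}
We may replace $\tilde{P}$ by $P^*$ on the right of (\ref{limit}). This gives $E[P(g)|P^*]=P^*(g)$ for $g\in\mathcal{F}$, and therefore $E[P|P^*]=P^*$.

(iii) {\it A common slope.} If $P$ is nonrandom then $P^*=E[P|P^*]=P$, and we may take $w=1$. Otherwise the set $\mathcal{F}_1=\{f\in\mathcal{F}:\Var\,P(f)>0\}$ contains some function $g_0$. It is closed under halving. It is also dense in $\mathcal{C}$, since it contains $(1-2^{-l})f+2^{-l}g_0$ for all $f\in\mathcal{F}\setminus\mathcal{F}_1$ and $l\geq 1$.

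Let $P'\sim\Pi$ be independent of $(\omega,P)$, and consider the signed measures $\nu=P-P'$ and $\nu^*=\Phi(\omega,P)-\Phi(\omega,P')$. By (\ref{affine}), $\nu^*(f)=w_f\nu(f)$ for $f\in\mathcal{F}$, so that $|\nu^*(f)|\leq|\nu(f)|$. This inequality extends to $\mathcal{C}$ by density, and to all continuous $f$ because both measures have total mass zero. The kernel of $\nu^*$ thus contains that of $\nu$, and $\nu^*$ is a scalar multiple of $\nu$. It follows that $w_f=w_g$ almost surely on the event
$$A=\{\nu(f)\neq 0,\ \nu(g)\neq 0\}.$$
For $f,g\in\mathcal{F}_1$ we have $\Pr(A)>0$. Indeed, if not, any two points in the support of $(P(f),P(g))$ would share a coordinate. The support would then lie on a horizontal or vertical line, and one of the two variances would vanish. Since $A$ is independent of $\omega$, we conclude that $w_f=w_g$ almost surely. Let $w$ be the common value of $w_f,\ f\in\mathcal{F}_1$.

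(iv) {\it Positivity.} Put $R=P^*-wP$. By (\ref{affine}), $R(f)=b_f\geq 0$ on the dense set $\mathcal{F}_1$. Hence $R$ is a nonnegative measure and is a function of $\omega$ alone. Its total mass is $1-w$, so $w\leq 1$. Moreover $w+R(f)=c_f\geq 0$ for $f\in\mathcal{F}_1$. Taking $f=2^{-l}g_0$ and letting $l\to\infty$ yields $w\geq 0$. Let $Q=R/(1-w)$ if $w<1$, and let $Q$ be any fixed distribution if $w=1$. Then $(w,Q)$ is independent of $P$, and $P^*=wP+(1-w)Q$ satisfies (\ref{dilution}).
\end{proof}

{\bf Remark 3.} Dilutions can be formed from any prior. Let $P_1,P_2,\ldots$ be independent with law $\Pi$, and let $(v_j)$ be an independent random probability vector. Then the law of $\sum_j v_jP_j$ is a dilution of $\Pi$. To see this, choose $J=j$ with probability $v_j$ and take $P=P_J$ and $w=v_J$. Thus pooling independent populations never raises the value.

{\bf Remark 4.} The problems in step (i) limit the memory of the decision maker. We do not claim that dilution is necessary when only problems with full recall are compared. The next section uses full recall only.

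\section{A characterization of the Dirichlet prior}
Let $\mathcal{X}=\{1,\ldots,m\}$, so that $P$ is a point $p$ of the probability simplex. For a prior $\Pi$ with full support and a vector of counts $\alpha\in[0,\infty)^m$, define the posterior
$$\Pi_\alpha({\rm d}p)\propto\prod_{i=1}^m p_i^{\alpha_i}\,\Pi({\rm d}p),$$
with $0^0=1$. Like the prior weight, and as in Berry (1972), the counts need not be integers. Let $F_\alpha$ be the mean of $\Pi_\alpha$. We say that $\Pi$ is {\it monotone} for a class of problems if, in every problem of the class,
\begin{equation}
\label{principle}
\alpha\leq\beta\ \ {\rm and}\ \ F_\alpha=F_\beta\quad\Longrightarrow\quad W(\Pi_\alpha)\geq W(\Pi_\beta),
\end{equation}
where $\alpha\leq\beta$ is meant coordinatewise. This expresses the principle of Section 1 for a general prior: further data that leave all immediate payoffs unchanged do not raise the value.

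Two small classes will suffice. Both consist of undiscounted bandits with two stages and full recall, specified by functions $f,g:\mathcal{X}\to[0,1]$. A bandit of {\it type A} has a known arm with a constant payoff, and an unknown arm that pays $g(X_t)$ but reveals only a binary surrogate with success probability $f(X_t)$. A bandit of {\it type B} has two Bernoulli arms with success probabilities $P(f)$ and $P(g)$, and the payoff itself is observed.

\begin{theorem}
\label{thm3}
Let $m\geq 3$ and let $\Pi$ have full support on the simplex. The following are equivalent.
\begin{itemize}
\item[(a)] $\Pi$ is a Dirichlet distribution.
\item[(b)] $\Pi$ is monotone for all problems.
\item[(c)] $\Pi$ is monotone for bandits of type A.
\item[(d)] $\Pi$ is monotone for bandits of type B.
\end{itemize}
\end{theorem}

The prior is not assumed to have a density. Applying Theorem~\ref{thm3} to finite partitions gives a nonparametric version.

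\begin{corollary}
\label{coro2}
Let $\Pi$ be a prior for a distribution on a general space $\mathcal{X}$, whose mean $F$ is not concentrated on two points. Then $\Pi$ is a Dirichlet process if and only if, for every finite partition of $\mathcal{X}$ into three or more sets of positive $F$-probability, the prior of the cell probabilities has full support and is monotone for bandits of type A (equivalently, of type B).
\end{corollary}

Indeed, by Theorem~\ref{thm3} the condition says that each such vector of cell probabilities is Dirichlet. Cells that are $F$-null have probability zero almost surely, and merging cells preserves the total mass of a Dirichlet parameter. Passing to common refinements shows that this mass is the same for all partitions.

To prove Theorem~\ref{thm3} we need two lemmas. The first shows that a comparison of values in two-stage bandits forces an equality between covariances.

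\begin{lemma}
\label{lem3}
Let $\Pi$ and $\tilde{\Pi}$ have full support and the same mean $F$. Suppose $W(\Pi)\geq W(\tilde{\Pi})$ in all bandits of type A, or in all bandits of type B. Then the covariance matrix of $\tilde{\Pi}$ is a positive multiple of that of $\Pi$.
\end{lemma}
\begin{proof}
Write $C(f,g)=\Cov(P(f),P(g))$ under $\Pi$, and define $\tilde{C}$ similarly. If $Y$ is a binary response with success probability $P(f)$, and $F(h)=0$, then
\begin{equation}
\label{shift}
E\left|E[P(h)|Y]\right|=\left|E[P(h)P(f)]\right|+\left|E[P(h)(1-P(f))]\right|=2|C(f,h)|.
\end{equation}
In a bandit of type A whose known arm pays $F(g)$, it is optimal to start with the unknown arm. Applying (\ref{shift}) to $h=g-F(g)$, we get
\begin{equation}
\label{valueA}
W(\Pi)=2F(g)+|C(f,g)|.
\end{equation}
(For $\DP(MF)$ we have $C(f,g)=\Cov_F(f,g)/(M+1)$, so equality holds in (\ref{rate}).)

For type B, take $f=\frac12+s+h$ and $g=\frac12+s-h$, where $F(s)=F(h)=0$ and $|s|+|h|\leq\frac12$. After a response $Y$ the better arm has mean $\frac12+E[P(s)|Y]+|E[P(h)|Y]|$. By (\ref{shift}),
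$$W(\Pi)=1+2\max\{|C(s+h,h)|,\ |C(s-h,h)|\}=1+2|C(s,h)|+2C(h,h).$$
Compare this with the same formula for $\tilde{\Pi}$, replace $h$ by $\varepsilon h$, and let $\varepsilon\downarrow 0$. By bilinearity, either hypothesis thus yields
\begin{equation}
\label{covineq}
|\tilde{C}(s,h)|\leq|C(s,h)|\quad\mbox{for all } s,h.
\end{equation}
On the space $\{s: F(s)=0\}$ both forms are inner products, by full support. Write $\tilde{C}(s,h)=C(Ls,h)$ for a linear map $L$. By (\ref{covineq}), every vector that is $C$-orthogonal to $s$ is $C$-orthogonal to $Ls$. Hence every nonzero $s$ is an eigenvector of $L$, and $L$ is a multiple of the identity.
\end{proof}

The second lemma is a form of uniform consistency (compare Diaconis and Freedman 1990), together with a topological consequence. Let $\Delta$ be the interior of the simplex. Let $B(q,r)$ be the closed Euclidean ball with center $q$ and radius $r$ in the hyperplane containing $\Delta$.

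\begin{lemma}
\label{lem4}
Let $\Pi$ have full support. Then $F_{tq}\to q$ as $t\to\infty$, uniformly for $q$ in compact subsets of $\Delta$. If $B(q_0,2r)\subset\Delta$, then for all large $t$,
\begin{equation}
\label{cover}
B(q_0,r)\subset\{F_{tq}:\ q\in B(q_0,2r)\}.
\end{equation}
\end{lemma}
\begin{proof}
The density of $\Pi_{tq}$ relative to $\Pi$ is proportional to $e^{-tK(q,p)}$, where $K(q,p)=\sum_i q_i\log(q_i/p_i)$. Fix $\varepsilon>0$ and let $q$ range over a compact subset of $\Delta$. By Pinsker's inequality, $K(q,p)\geq\varepsilon^2/2$ if $|p-q|\geq\varepsilon$. By uniform continuity there is a $\delta>0$ such that $K(q,p)\leq\varepsilon^2/4$ if $|p-q|\leq\delta$. By compactness and full support, $\Pi(|p-q|\leq\delta)\geq\kappa$ for some $\kappa>0$ not depending on $q$. Therefore
$$\Pi_{tq}(|p-q|\geq\varepsilon)\leq\kappa^{-1}e^{-t\varepsilon^2/4},$$
which proves the first claim. For large $t$ we then have $|F_{tq}-q|\leq r$ on $B(q_0,2r)$. For $x\in B(q_0,r)$, the continuous map $q\mapsto q-F_{tq}+x$ sends $B(q_0,2r)$ into itself. By Brouwer's theorem it has a fixed point, at which $F_{tq}=x$.
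\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Suppose $\Pi$ is Dirichlet. If $\alpha\leq\beta$ and $F_\alpha=F_\beta$, then $\Pi_\alpha$ and $\Pi_\beta$ are Dirichlet with the same mean, and the weight of $\Pi_\beta$ is at least that of $\Pi_\alpha$. Thus (a) implies (b) by Theorem~\ref{thm1}. Clearly (b) implies (c) and (d).

Now assume (c) or (d). Each $\Pi_\alpha$ has full support, so $F_\alpha\in\Delta$ and the covariance matrix $C_\alpha$ of $\Pi_\alpha$ has a positive diagonal. Both $F_\alpha$ and $C_\alpha$ are continuous in $\alpha\in(0,\infty)^m$. With $e_i$ denoting the $i$th unit vector, Bayes' theorem gives
\begin{equation}
\label{bayes}
F_{\alpha+e_i}-F_\alpha=\frac{C_\alpha e_i}{F_\alpha(i)}.
\end{equation}

(i) {\it The mean determines the covariance up to scale.} By (\ref{cover}), every $q\in\Delta$ equals $F_\beta$ for some $\beta$ whose coordinates are all as large as we please. If $F_\alpha=F_{\alpha'}=q$, choose such a $\beta$ exceeding both $\alpha$ and $\alpha'$. By (\ref{principle}) and Lemma~\ref{lem3}, $C_\alpha$ and $C_{\alpha'}$ are positive multiples of $C_\beta$. We may therefore define a matrix function $\Sigma$ on $\Delta$ by
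$$\Sigma(F_\alpha)=C_\alpha/{\rm tr}\,C_\alpha,\qquad\alpha\in[0,\infty)^m.$$
This function is continuous. Indeed, let $q_l\to q_0\in\Delta$, and fix $r$ and $t$ for which (\ref{cover}) holds. For large $l$ we have $q_l=F_{\beta_l}$ with $\beta_l$ in the compact set $tB(q_0,2r)\subset(0,\infty)^m$. Every limit point $\beta$ of $(\beta_l)$ satisfies $F_\beta=q_0$, so $\Sigma(q_l)\to\Sigma(q_0)$.

(ii) {\it An observation moves the mean straight toward the observed outcome.} We claim that $\Sigma(q)e_i$ is a positive multiple of $e_i-q$ for all $q\in\Delta$ and all $i$. Suppose not. Both vectors are nonzero, so there is a vector $v$ with
$$\langle v,\Sigma(q)e_i\rangle>0>\langle v,e_i-q\rangle.$$
By continuity, $\langle v,\Sigma(x)e_i\rangle>0$ for $x$ in an open neighborhood $N\subset\Delta$ of $q$. Choose $\delta>0$ so small that $N$ contains the segment from $q$ to $q_\delta=(q+\delta e_i)/(1+\delta)$. For a positive integer $k$, consider the counts
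$$\alpha^{(l)}=(k/\delta)q+le_i,\qquad l=0,\ldots,k.$$
Their normalizations lie on this segment, and their totals are at least $k/\delta$. By Lemma~\ref{lem4}, all the means $F_{\alpha^{(l)}}$ lie in $N$ when $k$ is large. Then (\ref{bayes}) shows that $\langle v,F_{\alpha^{(l)}}\rangle$ increases in $l$. On the other hand, as $k\to\infty$,
$$\langle v,F_{\alpha^{(k)}}-F_{\alpha^{(0)}}\rangle\to\langle v,q_\delta-q\rangle=\frac{\delta}{1+\delta}\langle v,e_i-q\rangle<0.$$
This contradiction proves the claim.

By (\ref{bayes}) we can now write $F_{\alpha+e_i}-F_\alpha=c_i(\alpha)(e_i-F_\alpha)$ with $c_i(\alpha)>0$. For $j\neq i$, the $(j,i)$ entry of $C_\alpha$ is then $-c_i(\alpha)F_\alpha(i)F_\alpha(j)$. Since $C_\alpha$ is symmetric, $c_i(\alpha)$ does not depend on $i$. Hence
\begin{equation}
\label{linear}
F_{\alpha+e_i}=(1-c(\alpha))F_\alpha+c(\alpha)e_i,\qquad i=1,\ldots,m,
\end{equation}
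where $0<c(\alpha)<1$ because $F_{\alpha+e_i}\in\Delta$.

(iii) {\it Identification of the prior.} Let $i,j,l$ be distinct, which is possible as $m\geq 3$. We use (\ref{linear}) to compute $F_{\alpha+e_i+e_j}$ in the two possible orders. Comparing the $l$th coordinates gives $c(\alpha+e_i)=c(\alpha+e_j)$. Call this number $c'$ and write $c=c(\alpha)$. Comparing the $j$th coordinates gives
$$(1-c')(1-c)F_\alpha(j)+c'=(1-c')\left[(1-c)F_\alpha(j)+c\right],$$
that is, $1/c'=1/c+1$. Let $M=1/c(0)-1>0$ and $|\alpha|=\sum_i\alpha_i$. By induction, for all integer vectors $\alpha\geq 0$,
$$c(\alpha)=\frac{1}{M+|\alpha|+1},\qquad F_\alpha=\frac{MF_0+\alpha}{M+|\alpha|}.$$
These are the predictive probabilities of the Dirichlet distribution with parameter $MF_0$. Every mixed moment of $\Pi$ is a product of such probabilities, and moments determine a law on the simplex. Hence $\Pi$ is this Dirichlet distribution.
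\end{proof}

{\bf Remark 5.} The assumption $m\geq 3$ is needed. For $m=2$ and a fixed prior mean, the change in the posterior mean after one response is proportional to $\Var(p_1)$. The value of a bandit of either type is therefore increasing in $\Var(p_1)$. Under the hypothesis of (\ref{principle}), $\Pi_\beta$ has a log-concave density relative to $\Pi_\alpha$ and the same mean, so its variance is no larger (Whitt 1985). Thus every prior satisfies (c) and (d). This agrees with the result of Yu (2011b) for Bernoulli arms with nonconjugate priors, and Theorem~\ref{thm3} shows that the Bernoulli case is exceptional.

{\bf Remark 6.} Lemma~\ref{lem3} also applies to other families with a precision parameter. Consider the simplest P\'{o}lya tree, $p=(1-u,\ uv,\ u(1-v))$, where $u\sim\Beta(Ma_1,Ma_0)$ and $v\sim\Beta(Mb_1,Mb_0)$ are independent. The mean of $p$ does not depend on $M$. Both $u$ and $u(v-Ev)$ are linear in $p$, and as a function of $M$,
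$$\frac{\Var(u(v-Ev))}{\Var(u)}\ \propto\ \frac{Ma_1+1}{M(b_0+b_1)+1}.$$
This ratio is strictly monotone unless $b_0+b_1=a_1$, which is the Dirichlet case. In every other case, for any $M<\tilde{M}$, there are two-stage bandits of both types in which the prior with the larger weight has the strictly larger value.

\end{document}
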